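# SPECTRAL DENSITY ESTIMATION OVER AN EXPONENTIALLY WIDE BAND FROM FIXED SAMPLING TIMES

Claude

*Autonomous unpublished manuscript*

*Abstract:* A stationary Gaussian process on the real line is observed at $N$ non-random times, which may be chosen freely. Suppose that the integrated tail of its covariance function decays like $s^{-\alpha}$ and that the logarithmic moment of its spectral density is at most $\log\nu$. We show that the minimax mean squared error at a fixed frequency, over all designs and estimators, has exact order
$$N^{-2\alpha/(2\alpha+1)}+\min\{1,N^{-1}\log\nu\}^{2\alpha/(\alpha+1)}.$$
For spectra supported in $[-\nu,\nu]$, the same holds up to a logarithmic factor in the second term. Thus a bandwidth of $\exp\{N^{\alpha/(2\alpha+1)}\}$ costs nothing in rate, and uniform consistency is possible if and only if $\log\nu=o(N)$. The optimal design uses each of a collection of sampling patterns twice, once in isolation and once superposed on others. Over the logarithmic-moment class with $\log\nu=N^{\alpha/(2\alpha+1)}$, regular grids and typical Poisson samples miss the optimal rate by a power of $N$.

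*Key words and phrases:* Aliasing, minimax rate, non-gridded data, Nyquist frequency, sampling design, stationary process.

## 1. Introduction

Let $X=\{X(t),t\in\mathbb R\}$ be a real stationary Gaussian process with mean 0 and a continuous, integrable covariance function $R$. Its spectral density $f$ satisfies
$$R(t)=\int e^{it\omega}f(\omega)d\omega,\qquad f(\omega)=(2\pi)^{-1}\int e^{-it\omega}R(t)dt. \tag{1.1}$$
Huang, Hsing, and Cressie (2011), hereafter HHC, estimate $f$ on $[0,\nu]$ from the pairwise products of $N$ observations that lie on, or are projected onto, a grid of mesh $\pi/\nu$. Their Corollary 4 and Theorem 5 give
$$\operatorname{MSE}\le C\big[(\nu/N)^{4/5}+\nu^{-2}\big]. \tag{1.2}$$
Their conditions require, in particular, a differentiable covariance that decays like $|t|^{-\alpha-1}$ with $\alpha>2$, enough pairs at each small lag, and boundedly many points per grid cell. Citing Eyer and Bartholdi (1999), HHC note that irregular data may support a value of $\nu$ well above the average sampling rate. However, (1.2) is informative only when $\nu=o(N)$. They also suggest that their regularity conditions can be relaxed. This leaves two questions. How large can $\nu$ be for well-placed observations, and how little regularity does $R$ need?

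For time series, minimax lower bounds go back to Samarov (1977). In continuous time, Srivastava and Sengupta (2010) give rates for regular sampling with a shrinking mesh. Kartsioukas, Stoev, and Hsing (2023) treat increasingly dense fixed designs and obtain minimax rates on regular grids in terms of the size of the sampling region. Geoga and Beckman (2025) construct weights for irregular data that control aliasing on a band comparable to the average sampling rate. Sparse rulers reach further by realizing every required grid lag as a difference of sampling times (Lexa, Davies, and Thompson (2011); Romero, López-Valcarce, and Leus (2015)), but $N$ times have at most $N^2$ differences.

Poisson sampling is alias-free (Shapiro and Silverman (1960)), and Masry (1978) obtained the rate $N^{-2\alpha/(2\alpha+1)}$ for it when $\alpha$ is an integer and $|t|^\alpha R(t)$ is integrable. That risk is averaged over the sampling times with $f$ held fixed. It does not provide one set of times that works for every $f$, which is the fixed-design setting of HHC.

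In this paper we find the minimax rate over all fixed designs for Gaussian processes, under a decay condition on $R$ and a bound $\log\nu$ on the logarithmic moment of $f$. For $\alpha=2$ and $\log\nu\le N$, it is
$$N^{-4/5}+\big(N^{-1}\log\nu\big)^{4/3}. \tag{1.3}$$
The upper bound covers spectra supported in $[-\nu,\nu]$. Hence the factor $\nu^{4/5}$ in (1.2) can be removed for bandwidths up to $\exp(N^{2/5})$. Under the integrated decay condition (2.2) below, the exponent $2/5$ is best possible even for band-limited spectra. We also show that, under pointwise decay with $\alpha=2$, differentiability can be weakened to $R(0)-R(h)=O(|\log h|^{-3/5})$ without losing the rate $N^{-4/5}$, and that the exponent $3/5$ cannot be lowered.

Several of our tools have antecedents. Erdős and Rényi (1957) showed that random exponential sums stay small over exponentially long ranges. Logarithmically weighted Fourier norms appear in numerical integration in Goda (2023) and Dick, Goda, and Suzuki (2024), where function values are observed without error. Our lower bounds adapt the powering-and-rank argument of Alon (2009), a relative of the power-sum estimates in Montgomery (1994, Chap. 5). They also use a Nikolskii inequality of the type due to Borwein and Erdélyi (2000). To our knowledge, the design, the dependence of the risk on $\nu$, and the resulting thresholds are new.

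Section 2 describes the design and the estimator, and bounds the error. Section 3 gives the minimax results. Section 4 shows that evenly spread designs can fall short of the optimal rate, and Section 5 contains a discussion. Proofs are in the Appendix.

## 2. Methodology

Fix $\alpha>0$. Let $\mathcal P_\alpha$ be the class of spectral densities for which
$$|R(t)|\le(1+|t|)^{-\alpha-1},\quad t\in\mathbb R. \tag{2.1}$$
Up to a constant factor, this is the decay imposed by (3.7) and (3.10) of HHC. Let $\mathcal I_\alpha\supset\mathcal P_\alpha$ be the class for which
$$R(0)\le1\quad\text{and}\quad\int_s^\infty|R(t)|dt\le\alpha^{-1}(1+s)^{-\alpha},\quad s\ge0. \tag{2.2}$$
High frequencies are restricted through one of the classes
$$\mathcal B_\nu\equiv\{f:f=0\text{ outside }[-\nu,\nu]\},\qquad \mathcal L_\nu\equiv\Big\{f:\int\log^+|\omega|\,f(\omega)d\omega\le\log\nu\Big\}.$$
Note that $\mathcal I_\alpha\cap\mathcal B_\nu\subset\mathcal L_\nu$ for $\nu\ge1$.

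A design is a finite non-random set $T\subset\mathbb R$. For a frequency $\omega_0\ge0$ and a class $\mathcal F$, define
$$r(T,\mathcal F)\equiv\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E[\hat f-f(\omega_0)]^2,\qquad r_N(\mathcal F)\equiv\inf_{|T|\le N}r(T,\mathcal F),$$
where $\hat f$ ranges over all estimators based on $\{X(t),t\in T\}$. Unless stated otherwise, $c$, $C$, and $\nu_0$ are positive constants depending only on $\alpha$ and $\omega_0$. The values of $c$ and $C$ may change from line to line.

The design has integer parameters $n,L\ge1$ and a gap $D>0$. For $1\le w,b\le n$, *pattern* $(w,b)$ consists of offsets
$$x_{wb1},\dots,x_{wbL}\in[-2L,2L],\qquad y_{wb1},\dots,y_{wbL}\in[-L,L].$$
Take $n^2+n$ consecutive multiples of $4L+D$ and label them $s_{wb}$, $1\le w,b\le n$, and $s_w$, $1\le w\le n$. Pattern $(w,b)$ is observed twice, once centered at $s_{wb}$ and once centered at $s_w$. This gives $n^2$ sparse windows holding one pattern each, and $n$ dense windows holding $n$ patterns each. The number of observations is at most $N_0\equiv4n^2L$.

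Define
$$J_{wb}(s)\equiv L^{-1/2}\sum_{j=1}^Le^{-i\omega_0x_{wbj}}X(s+x_{wbj}),$$
and define $J'_{wb}(s)$ in the same way from the $y_{wbj}$. The sparse windows give the averaged cross-periodogram
$$U\equiv\frac1{n^2}\sum_{w,b}J_{wb}(s_{wb})\overline{J'_{wb}(s_{wb})},$$
and the $w$th dense window gives the sample covariance
$$V_w\equiv\frac1n\sum_bJ_{wb}(s_w)\overline{J'_{wb}(s_w)}-\Big[\frac1n\sum_bJ_{wb}(s_w)\Big]\overline{\Big[\frac1n\sum_bJ'_{wb}(s_w)\Big]}.$$
The estimator is
$$\hat f(\omega_0)\equiv\frac2\pi\operatorname{Re}\Big(U-\frac1n\sum_{w=1}^nV_w\Big). \tag{2.3}$$
It is a linear combination of pairwise products, and it takes $O(N_0)$ operations per frequency.

The term $U$ is a segment average in the manner of Bartlett (1950), and the two ranges of offsets produce a flat-top lag window (cf. Politis and Romano (1995)). Its variance is small because it averages many nearly independent windows. Its aliasing bias can be large because each window has few points. The dense windows reuse the same patterns, so the variation within them measures almost the same bias, which is then subtracted. The part of $X$ that all patterns in a window see alike cancels from $V_w$, so few dense windows are needed. The cancellation resembles that in multilevel Monte Carlo (Giles (2008)).

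**Theorem 1.** *Suppose that $L\le e^n$, and draw all offsets independently and uniformly from their intervals. There is an absolute constant $C$ such that, with probability at least $0.9$, the offsets have the following property. For every $D>0$, every $\omega_0$, and every mean-zero stationary Gaussian process with continuous, integrable covariance,*
$$\begin{aligned}\big\{\mathbb E[\hat f(\omega_0)-f(\omega_0)]^2\big\}^{1/2}\le C\Big[&\int_L^\infty|R(t)|dt+\frac{\|f\|_\infty+R(0)}n+L\sup_{|t|\ge D}|R(t)|\\&+\frac1{n^2}\int\min\{\log(e+|\omega-\omega_0|),N_0\}f(\omega)d\omega\Big].\end{aligned} \tag{2.4}$$

The expectation in (2.4) is over $X$ alone. Once good offsets have been drawn they are fixed, and the bound holds even for a spectral density chosen with knowledge of them.

## 3. Optimally Placed Data

Throughout this section, write
$$\varepsilon\equiv\min\{1,N^{-1}\log\nu\}.$$
Section 3.1 treats the logarithmic-moment class, Section 3.2 treats band-limited processes, and Section 3.3 treats a condition on $R$ near the origin.

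### 3.1. The minimax rate

**Theorem 2.** *Let $\mathcal F$ be $\mathcal P_\alpha$ or $\mathcal I_\alpha$. For all $N\ge1$ and $\nu\ge\nu_0$,*
$$c\big[N^{-2\alpha/(2\alpha+1)}+\varepsilon^{2\alpha/(\alpha+1)}\big]\le r_N(\mathcal F\cap\mathcal L_\nu)\le C\big[N^{-2\alpha/(2\alpha+1)}+\varepsilon^{2\alpha/(\alpha+1)}\big]. \tag{3.1}$$
*For each $N$ and $\nu\ge e$, a single design gives the upper bound at every $\omega_0\in[0,\nu]$, with $C$ depending only on $\alpha$.*

For $\mathcal P_\alpha$, the design lies in an interval of length $3N$. For $\mathcal I_\alpha$, where $R$ may have narrow spikes at large lags, our proof uses gaps $D$ that are exponentially large in $N$.

The second term in (3.1) comes from exact aliasing. For every design, we construct two members of the class that give the data the same distribution and whose values at $\omega_0$ differ by at least $c\varepsilon^{\alpha/(\alpha+1)}$.

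### 3.2. Band-limited processes and gridded data

The lower bound changes little if no power at all is allowed above $\nu$.

**Theorem 3.** *Let $\varepsilon_*\equiv\varepsilon/\log(e/\varepsilon)$. For all $N\ge1$ and $\nu\ge\nu_0$,*
$$r_N(\mathcal I_\alpha\cap\mathcal B_\nu)\ge c\big[N^{-2\alpha/(2\alpha+1)}+\varepsilon_*^{2\alpha/(\alpha+1)}\big], \tag{3.2}$$
$$r_N(\mathcal P_\alpha\cap\mathcal B_\nu)\ge c\big[N^{-2\alpha/(2\alpha+1)}+\varepsilon_*^{2}\big]. \tag{3.3}$$

The upper bound in (3.1) applies to both classes, and two thresholds follow. First, for either class and $\nu=\nu_N\ge\nu_0$, the minimax risk tends to zero if and only if $\log\nu=o(N)$. Second, if $\log\nu=N^\theta$ with $\theta>0$, then
$$r_N(\mathcal I_\alpha\cap\mathcal B_\nu)=O\big(N^{-2\alpha/(2\alpha+1)}\big)\quad\text{if and only if}\quad\theta\le\frac\alpha{2\alpha+1}.$$

For band-limited processes, the observations can be confined to the grid used by HHC.

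**Corollary 4.** *For $N\ge1$ and $\nu\ge\pi$, there is a design of at most $N$ points of $(\pi/\nu)\mathbb Z$, and an estimator, whose mean squared error satisfies the upper bound in (3.1) for all $f\in\mathcal P_\alpha\cap\mathcal B_\nu$ and $\omega_0\in[0,\nu]$. The constant depends only on $\alpha$.*

### 3.3. Relaxing the differentiability of the covariance

For $\beta>0$, let $\mathcal V_\beta$ be the class of spectral densities for which
$$R(0)-R(h)\le[\log(e/h)]^{-\beta},\quad0<h\le1.$$

**Theorem 5.** *With constants that may also depend on $\beta$,*
$$c\big[N^{-2\alpha/(2\alpha+1)}+N^{-2\alpha\beta/(\alpha+1)}\big]\le r_N(\mathcal P_\alpha\cap\mathcal V_\beta)\le C\big[N^{-2\alpha/(2\alpha+1)}+N^{-2\alpha\beta/(\alpha+1)}\big].$$
*In particular, fixed designs attain the rate $N^{-2\alpha/(2\alpha+1)}$ over this class if and only if $\beta\ge(\alpha+1)/(2\alpha+1)$.*

**Remark.** The conditions (C1′) and (C2′) that HHC use for non-gridded data imply that $R$ is Lipschitz and that a multiple of $f$ lies in $\mathcal P_\alpha\cap\mathcal V_1$. The best choice of $\nu$ in (1.2) gives the rate $N^{-4/7}$. For Gaussian processes satisfying those conditions, our design gives $N^{-2\alpha/(2\alpha+1)}$ at each fixed frequency, which is faster than $N^{-4/5}$ when $\alpha>2$.

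## 4. Evenly Spread Data

We now show why the design mixes sparse and dense windows. For a design $T$, let $S\equiv\max T-\min T$, and let $\rho$ be the largest number of its points in a closed interval of unit length.

**Theorem 6.** *Let $|T|=N\ge3$, $\nu\ge\nu_0$, and $\log N\le\log\nu\le N$. With $k\equiv\lfloor\log\nu/\log N\rfloor$,*
$$r(T,\mathcal I_\alpha\cap\mathcal L_\nu)\ge c\Big[\frac1{1+S}+\frac k{N\rho}\Big]^{2\alpha/(2\alpha+1)}, \tag{4.1}$$
$$r(T,\mathcal P_\alpha\cap\mathcal L_\nu)\ge c\Big[(1+S)^{-2\alpha/(2\alpha+1)}+\frac k{N\rho}\Big]. \tag{4.2}$$

Call $T$ *evenly spread*, with constant $\gamma$, if $\rho\le\gamma(N/S+\log N)$. Regular grids of any mesh are evenly spread, with an absolute constant. By Chernoff's bound, the same is true with probability tending to one for $N$ independent uniform points on any interval, and for the first $N$ points of a Poisson process of any rate.

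**Corollary 7.** *In Theorem 6, suppose also that $T$ is evenly spread and that $\log\nu\ge(\log N)^3$. Then, with $c$ depending also on $\gamma$,*
$$r(T,\mathcal I_\alpha\cap\mathcal L_\nu)\ge c\Big(\frac{\log\nu}{\log N}\Big)^{\alpha/(2\alpha+1)}N^{-2\alpha/(2\alpha+1)}.$$

**Proof.** If $N/S\ge\sqrt k$, then $1+S\le2N/\sqrt k$. Otherwise $\rho\le3\gamma\sqrt k$, since $\log N\le2\sqrt k$. In both cases the bracket in (4.1) is at least $c\sqrt k/N$. ∎

For example, take $\alpha=2$ and $\log\nu=N^{2/5}$. The design of Section 2 attains $N^{-4/5}$ over $\mathcal I_2\cap\mathcal L_\nu$. No estimator on an evenly spread design does better than $N^{-16/25}$, apart from a logarithmic factor. Over $\mathcal P_2\cap\mathcal L_\nu$, applying (4.2) and splitting at $N/S=N^{1/9}$ gives the lower bound $cN^{-32/45}/\log N$ for such designs. This too is slower than $N^{-4/5}$.

These bounds are consistent with the averaged risk of Poisson sampling, because the unfavorable spectral densities depend on the realized times.

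## 5. Discussion and Conclusions

Our upper bounds are for Gaussian processes and for a design chosen by the statistician, whereas HHC allow non-Gaussian linear processes and a given design. The tuning of $L$ uses $\alpha$ and $\nu$. The offsets come from one random draw, not from an explicit formula, and the sampling times are assumed to be exact.

Two gaps remain for strictly band-limited spectra. For $\mathcal I_\alpha\cap\mathcal B_\nu$, the second terms of the upper and lower bounds differ by a power of $\log(e/\varepsilon)$. This factor comes from the rank argument, and a similar one appears in Alon (2009). For $\mathcal P_\alpha\cap\mathcal B_\nu$, we have found the consistency threshold, but not the rate when $\log\nu$ lies well between $N^{\alpha/(2\alpha+1)}$ and $N$.

In summary, for Gaussian processes observed at $N$ fixed times,

1. the minimax rate under (2.1) or (2.2) and a logarithmic moment bound is given exactly by (3.1);
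2. under (2.2), a bandwidth of $\exp(N^\theta)$ leaves the classical rate intact exactly when $\theta\le\alpha/(2\alpha+1)$;
3. under (2.1), a logarithmic modulus of continuity can replace differentiability, with critical exponent $(\alpha+1)/(2\alpha+1)$;
4. over the logarithmic-moment class, evenly spread designs can be suboptimal by a power of $N$.

## Appendix

**Proof of Theorem 1.** All constants in this proof are absolute. Define
$$h_{wb}(\lambda)\equiv L^{-1/2}\sum_{j=1}^Le^{i\lambda x_{wbj}},\qquad H(\lambda)\equiv\sqrt L\,\frac{\sin2L\lambda}{2L\lambda},\qquad g_{wb}\equiv h_{wb}-H,$$
so that $H$ is the mean of $h_{wb}$ over the offsets. Put
$$G_w\equiv n^{-1/2}\sum_bg_{wb},\qquad\Gamma\equiv n^{-1}\sum_{w,b}g_{wb},\qquad\mu\equiv\max_w\sum_b|g_{wb}|^2.$$
Primes denote the same objects formed from the $y_{wbj}$. Thus $H'(\lambda)=\sqrt L\sin(L\lambda)/(L\lambda)$, $\int H^2=\pi/2$, and $\int H'^2=\pi$. Finally, let
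$$Z_w(\lambda,\lambda')\equiv\sum_bg_{wb}(\lambda)\overline{g'_{wb}(\lambda')},\qquad m(\lambda)\equiv n+\min\{\log(e+|\lambda|),N_0\}.$$

**Lemma A.1.** *With probability at least $0.9$, for all real $\lambda$ and $\lambda'$,*
$$\sum_w|G_w(\lambda)|^2+\mu(\lambda)+\Big[\sum_{w,b}|g_{wb}(\lambda)|^4\Big]^{1/2}\le Cm(\lambda), \tag{A.1}$$
*the same bound holds for the primed quantities, and*
$$\sum_w|Z_w(\lambda,\lambda')|^2\le Cm(\lambda)m(\lambda'), \tag{A.2}$$
$$\int\big(H^2|\Gamma'|^2+H'^2|\Gamma|^2\big)d\lambda\le C. \tag{A.3}$$

**Proof.** First fix $\lambda$, $\lambda'$, and $v\ge0$. Let $\xi=\sum a_{wb}g_{wb}(\lambda)$ with $\sum|a_{wb}|^2\le1$. This is a sum of independent centered terms bounded by $2|a_{wb}|/\sqrt L$. Hoeffding's inequality for its real and imaginary parts gives
$$\mathbb E\exp(c|\xi|^2)\le2. \tag{A.4}$$
If $\xi_1,\dots,\xi_n$ are independent and satisfy (A.4), Markov's inequality gives, for $C_1$ large,
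$$\Pr\Big\{\sum_i|\xi_i|^2>C_1(n+v)\Big\}\le2^ne^{-cC_1(n+v)}\le e^{-v}. \tag{A.5}$$
This applies to $\sum_w|G_w|^2$ and, for each $w$, to $\sum_b|g_{wb}|^2$.

For the fourth powers, let $Y_1,\dots,Y_{n^2}$ list the $|g_{wb}(\lambda)|^2$, and put $a=C_1(n+v)$. Then $\Pr(\max Y_i>a)\le2n^2e^{-ca}$. With $\tilde Y_i=Y_i\mathbb I(Y_i\le a)$, the inequality $e^z\le1+ze^z$ and (A.4) give
$$\mathbb E\exp\Big(\frac{c\tilde Y_i^2}{2a}\Big)\le1+\frac c{2a}\mathbb E\big[Y_i^2e^{cY_i/2}\big]\le1+\frac Ca.$$
Hence, for $C_1$ large,
$$\Pr\Big\{\sum_iY_i^2>a^2\Big\}\le2n^2e^{-ca}+\exp\Big(-\frac{ca}2+\frac{Cn^2}a\Big)\le e^{-v}. \tag{A.6}$$

Given the $y_{wbj}$, the $Z_w(\lambda,\lambda')$ are independent. Each is a linear combination of the $g_{wb}(\lambda)$ whose squared coefficients sum to at most $\mu'(\lambda')$. Apply (A.5) conditionally, and then exchange the roles of the two sets of offsets. With probability at least $1-2e^{-v}$,
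$$\sum_w|Z_w(\lambda,\lambda')|^2\le C_1(n+v)\min\{\mu(\lambda),\mu'(\lambda')\}. \tag{A.7}$$

Now let $\ell(\lambda)\equiv n+\log(e+|\lambda|)$, and restrict $\lambda$ and $\lambda'$ to the net $N_0^{-2}\mathbb Z$. Take $v=C_2\ell(\lambda)$ in (A.5) and (A.6), and $v=C_2[\ell(\lambda)+\ell(\lambda')]$ in (A.7). Since $L\le e^n$, we have $N_0\le e^{5n}$. For $C_2\ge2$,
$$n\sum_{\lambda\in N_0^{-2}\mathbb Z}e^{-C_2\ell(\lambda)}\le CnN_0^2e^{-C_2n},$$
so the total failure probability is at most $1/20$ when $C_2$ is large. Because $\min(p,q)(p+q)\le2pq$ for $p,q>0$, we obtain (A.1) and (A.2) on the net, with $\ell$ in place of $m$.

The vector $\mathbf g(\lambda)=(g_{wb}(\lambda))$ has Euclidean norm at most $N_0^{1/2}$ and Lipschitz constant at most $4nL^{3/2}\le N_0^{3/2}$. The same is true of $\mathbf g'$. The square root of each term on the left of (A.1) is a seminorm of $\mathbf g$ dominated by $\|\mathbf g\|$. Also, $(Z_w)$ is sesquilinear in $(\mathbf g,\mathbf g')$, with norm at most $\|\mathbf g\|\|\mathbf g'\|$. Moving $\lambda$ or $\lambda'$ to the nearest net point therefore changes each of these quantities by at most 1. The bounds extend to all real arguments.

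To replace $\ell$ by $m$, note that each term on the left of (A.1) is always at most $N_0$. This gives (A.1). If $\log(e+|\lambda|)>N_0$, the Cauchy–Schwarz inequality gives
$$\sum_w|Z_w(\lambda,\lambda')|^2\le N_0\,\mu'(\lambda')\le Cm(\lambda)m(\lambda'),$$
and similarly if $\log(e+|\lambda'|)>N_0$. This gives (A.2).

Finally, $\mathbb E|\Gamma(\lambda)|^2\le1$ and $\mathbb E|\Gamma'(\lambda)|^2\le1$, so the integral in (A.3) has mean at most $3\pi/2$. It exceeds $30\pi$ with probability at most $1/20$. ∎

Fix offsets as in Lemma A.1. For a quadratic form $Q=\sum c_{jk}X(t_j)X(t_k)$ with complex coefficients, define its kernel by $\tilde Q(\omega,\omega')\equiv\sum c_{jk}e^{i\omega t_j-i\omega't_k}$. Then $\mathbb EQ=\int\tilde Q(\omega,\omega)f(\omega)d\omega$. The Gaussian fourth-moment formula, the Cauchy–Schwarz inequality, and the evenness of $f$ give
$$\begin{aligned}\mathbb E|Q-\mathbb EQ|^2&=\iint\tilde Q(\omega,\omega')\overline{\big[\tilde Q(\omega,\omega')+\tilde Q(-\omega',-\omega)\big]}f(\omega)f(\omega')d\omega d\omega'\\&\le2\iint|\tilde Q(\omega,\omega')|^2f(\omega)f(\omega')d\omega d\omega'.\end{aligned} \tag{A.8}$$
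Write $\lambda=\omega-\omega_0$, $\lambda'=\omega'-\omega_0$, and $\bar m\equiv\int m(\lambda)f(\omega)d\omega$. The kernel of $J_{wb}(s)\overline{J'_{wb}(s)}$ is $e^{i(\omega-\omega')s}h_{wb}(\lambda)\overline{h'_{wb}(\lambda')}$. A sample covariance is unchanged when constants are subtracted from its arguments, so
$$\tilde V_w(\omega,\omega')=n^{-1}e^{i(\omega-\omega')s_w}\big[Z_w(\lambda,\lambda')-G_w(\lambda)\overline{G'_w(\lambda')}\big]. \tag{A.9}$$

We first bound the bias. By stationarity, $\mathbb EU$ cancels the averaged mean of the first terms of the $V_w$. Therefore
$$\begin{aligned}\mathbb E\Big(U-\frac1n\sum_wV_w\Big)&=\int\frac1n\sum_w\big(H+n^{-1/2}G_w\big)\overline{\big(H'+n^{-1/2}G'_w\big)}\,f\,d\omega\\&=\int\Big[HH'+\frac{H\overline{\Gamma'}+H'\Gamma}n+\frac1{n^2}\sum_wG_w\overline{G'_w}\Big]f\,d\omega,\end{aligned}$$
where $f$ is evaluated at $\omega$ and the other functions at $\lambda$.

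The difference of independent uniform variables on $[-2L,2L]$ and $[-L,L]$ has density $\kappa(t)/(4L)$, where $0\le\kappa\le1$ and $\kappa=1$ on $[-L,L]$. Hence $HH'(\lambda)=\frac14\int\kappa(t)e^{i\lambda t}dt$, and
$$\frac2\pi\int HH'f\,d\omega=\frac1{2\pi}\int\kappa(t)e^{-i\omega_0t}R(t)dt. \tag{A.10}$$
This differs from $f(\omega_0)$ by at most $\pi^{-1}\int_L^\infty|R|$. By (A.3), the second term contributes at most $C\|f\|_2/n\le C(\|f\|_\infty+R(0))/n$. By (A.1), the third contributes at most $C\bar m/n^2$.

We next bound the variance. By (A.8), the variances of the $n^2$ summands of $U$ add up to at most
$$\frac1{n^4}\sum_{w,b}\Big[\Big(\int|h_{wb}|^2f\,d\omega\Big)^2+\Big(\int|h'_{wb}|^2f\,d\omega\Big)^2\Big].$$
Now $\int|h_{wb}|^2f\le\pi\|f\|_\infty+2\int|g_{wb}|^2f$. Minkowski's inequality and (A.1) give
$$\Big[\sum_{w,b}\Big(\int|g_{wb}|^2f\,d\omega\Big)^2\Big]^{1/2}\le\int\Big[\sum_{w,b}|g_{wb}|^4\Big]^{1/2}f\,d\omega\le C\bar m.$$
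The primed terms are bounded in the same way. The total is at most $C(\|f\|_\infty^2/n^2+\bar m^2/n^4)$.

For the dense windows, (A.8), (A.9), (A.1), and (A.2) give
$$\frac1{n^2}\sum_w\mathbb E|V_w-\mathbb EV_w|^2\le\frac C{n^4}\iint m(\lambda)m(\lambda')f(\omega)f(\omega')d\omega d\omega'=\frac{C\bar m^2}{n^4}.$$

Distinct windows are at least $D$ apart. Two products taken from distinct windows therefore have covariance at most $2\sup_{|t|\ge D}R(t)^2$ in absolute value. The absolute coefficients of $U-n^{-1}\sum V_w$ sum to at most $3L$, so the covariances between windows contribute at most $18L^2\sup_{|t|\ge D}R(t)^2$. Collecting these bounds and substituting the definition of $\bar m$ proves (2.4). ∎

The lower bounds rest on the next three lemmas. Adding points cannot increase $r(T,\mathcal F)$, so we take $T=\{t_1,\dots,t_N\}$ with distinct points.

**Lemma A.2.** *Let $T$ have span $S$.*

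*(i) There are $f_0,f_1\in\mathcal P_\alpha$, supported in $[-2\omega_0-6,2\omega_0+6]$, with $r(T,\{f_0,f_1\})\ge cN^{-2\alpha/(2\alpha+1)}$.*

*(ii) There are $f_0,f_1\in\mathcal P_\alpha$, with logarithmic moments at most $C$, such that $r(T,\{f_0,f_1\})\ge c(1+S)^{-2\alpha/(2\alpha+1)}$.*

**Proof.** Let $\mathcal E$ be the complex linear span of the functions $\omega\mapsto e^{i\omega t_j}$. Suppose that $2f_0\in\mathcal P_\alpha$, that $f_0\ge c$ on $[-\omega_0-3,\omega_0+3]$, and that for some $K\ge1$,
$$|p(\omega)|^2\le K\int|p|^2f_0,\qquad p\in\mathcal E,\ |\omega|\le\omega_0+1. \tag{A.11}$$
Let $\psi$ be a smooth even function that is positive on $(-1,1)$ and zero elsewhere. Put $L=K^{1/(2\alpha+1)}$ and $f_1=f_0+\Delta$, where
$$\Delta(\omega)\equiv c_1L^{-\alpha}\big[\psi(L(\omega-\omega_0))+\psi(L(\omega+\omega_0))\big].$$
The covariance corresponding to $\Delta$ is bounded by $Cc_1L^{-\alpha-1}(1+|t|/L)^{-\alpha-1}\le Cc_1(1+|t|)^{-\alpha-1}$. So $f_1\in\mathcal P_\alpha$ for small $c_1$.

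Let $\Sigma_0,\Sigma_1$ be the covariance matrices of the data. The matrix $\Sigma_0$ is invertible because $f_0$ is positive on an interval. The matrix $B=\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$ is nonnegative definite, with norm at most $\sup_{\Delta>0}\Delta/f_0\le CL^{-\alpha}$. With $\mathbf z(\omega)=(e^{i\omega t_j})_j$, (A.11) says that $\mathbf z^*\Sigma_0^{-1}\mathbf z\le K$ on the support of $\Delta$. Thus
$$\operatorname{tr}B=\int\mathbf z^*\Sigma_0^{-1}\mathbf z\,\Delta\,d\omega\le CKL^{-\alpha-1}.$$
The Kullback–Leibler divergence between the two laws is
$$\tfrac12\big[\operatorname{tr}B-\log\det(I+B)\big]\le\tfrac14\operatorname{tr}B^2\le CKL^{-2\alpha-1}=C.$$
When the divergence is at most $C$, every test errs with probability at least $e^{-C}/4$ under one of the two laws (Tsybakov (2009, Thm. 2.2)). Hence $r(T,\{f_0,f_1\})\ge c\Delta(\omega_0)^2\ge cK^{-2\alpha/(2\alpha+1)}$.

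For (i), let $f_0$ be a small multiple of $\psi(\omega/(2\omega_0+6))$. If $e_1,\dots,e_N$ is an orthonormal basis of $\mathcal E$ in $L^2[-1,1]$, then $\sum|e_j(\omega_*)|^2\le N/2$ for some $\omega_*\in[-1,1]$. So $|p(\omega_*)|^2\le(N/2)\int_{-1}^1|p|^2$ for all $p\in\mathcal E$. Since $\mathcal E$ is translation invariant, $|p(\omega)|^2\le(N/2)\int_{\omega-2}^{\omega+2}|p|^2$ for every $\omega$. Thus (A.11) holds with $K=CN$.

For (ii), let $\hat a$ be the Fourier transform of $a(t)=\psi((\omega_0+3)t)$, and let $f_0$ be a small multiple of $\hat a^2$. We have $\hat a(\omega)\ge\cos(1)\int a$ for $|\omega|\le\omega_0+3$. The function $p\hat a$ is the Fourier transform of a function supported in an interval of length $1+S$. By the Cauchy–Schwarz inequality and Plancherel's theorem, $|p\hat a|^2\le(1+S)(2\pi)^{-1}\int|p\hat a|^2$ everywhere. Thus (A.11) holds with $K=C(1+S)$. The logarithmic moments are bounded because $\hat a$ decreases rapidly. ∎

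**Lemma A.3.** *Let $\Theta\subset\mathbb R$ be finite, nonempty, and symmetric about 0. Let $M$ be the number of distinct sums of $k\ge1$ elements of $\Theta$, with repetition allowed. There are real numbers $d_1,\dots,d_{2M-1}$ such that*
$$\sum_jd_j\cos(j\theta)=1\ \text{ for }\theta\in\Theta,\qquad\sum_jd_j^2\le2,\qquad\sum_j|d_j|\le2M^{1/(2k)}.$$

**Proof.** Let $q(j)=\sum_{\theta\in\Theta}a_\theta e^{ij\theta}$, with arbitrary complex coefficients. Then $q^k$ is a sum of at most $M$ exponentials, so the matrix $[q(a-b)^k]_{a,b=1}^{2M}$ has rank at most $M$. The squared modulus of the trace of a matrix is at most its rank times its squared Frobenius norm. Therefore
$$4M^2|q(0)|^{2k}\le M\cdot2M\sum_{|j|<2M}|q(j)|^{2k},$$
which rearranges to
$$|q(0)|\le\Big[\sum_{0<|j|<2M}|q(j)|^{2k}\Big]^{1/(2k)}.$$
Thus $(q(j))_{0<|j|<2M}\mapsto q(0)$ is a well-defined linear functional of norm at most 1 on a subspace of $\ell^{2k}$. By the Hahn–Banach theorem, $q(0)=\sum_{0<|j|<2M}c_jq(j)$ for all such $q$, where $\|\mathbf c\|_{2k/(2k-1)}\le1$. Since $2k/(2k-1)\le2$, we have $\|\mathbf c\|_2\le1$. Hölder's inequality gives $\|\mathbf c\|_1\le(4M)^{1/(2k)}$. Take $q(j)=\cos(j\theta)$, take real parts, and set $d_j=\operatorname{Re}(c_j+c_{-j})$. ∎

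**Lemma A.4.** *There is a constant $P$ with the following property. Let $\mathcal D$ be a finite, nonempty, symmetric set of lags with $M$ distinct $k$-fold sums, and put $A\equiv M^{1/(2k)}$. For any real $L\ge1$ and $\eta>0$, there are spectral densities $f_0,f_1$ whose covariances $R_0,R_1$ agree on $\mathcal D$, with*
$$f_1(\omega_0)-f_0(\omega_0)\ge c\eta L, \tag{A.12}$$
*and such that, for $i=0,1$,*
$$|R_i(t)|\le C\eta AL^{\alpha+1}(1+|t|)^{-\alpha-1}, \tag{A.13}$$
$$R_i(0)\le3\eta A,\qquad\int_s^\infty|R_i(t)|dt\le C\eta L^{\alpha+1}(1+s)^{-\alpha},\quad s\ge0, \tag{A.14}$$
$$\int\log^+|\omega|f_i(\omega)d\omega\le C\eta A\log(2M). \tag{A.15}$$
*In addition, one can arrange either (a) that both $f_i$ are supported in $[-2PM,2PM]$, or (b) that both $R_i$ vanish for $|t|\ge L$.*

**Proof.** Fix a real even Schwartz function $\phi$ with $\phi(0)=1$, $\hat\phi\ge0$, and $\hat\phi(0)>0$, where $\hat\phi(\xi)=\int\phi(t)\cos(\xi t)dt$. For (a), choose $\hat\phi$ supported in $[-1,1]$. For (b), choose $\phi$ supported in $[-1,1]$. Let $P\ge2\pi+4\omega_0$, and apply Lemma A.3 to $\Theta=P\mathcal D$. With $d_j^\pm$ the positive and negative parts of $d_j$, define
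$$p_0(t)\equiv\sum_jd_j^+\cos(jPt),\qquad p_1(t)\equiv1+\sum_jd_j^-\cos(jPt),$$
$$R_i(t)\equiv\eta\,\phi(t/L)\cos(\omega_0t)\,p_i(t).$$
Each $R_i$ is a product of positive definite functions. Since $p_1-p_0=1-\sum d_j\cos(jPt)$, the two agree on $\mathcal D$.

By (1.1), $f_1(\omega_0)-f_0(\omega_0)$ equals
$$\frac{\eta L}{4\pi}\Big[\hat\phi(0)+\hat\phi(2L\omega_0)-\sum_jd_j\Big\{\hat\phi(LjP)+\frac{\hat\phi(L(jP+2\omega_0))+\hat\phi(L(jP-2\omega_0))}2\Big\}\Big].$$
Every argument in the $j$th summand is at least $jP/2$, and $|d_j|\le\sqrt2$. The sum is therefore $O(P^{-2})$, uniformly in $L$ and $\mathcal D$. Fixing $P$ large gives (A.12).

We have $|p_i|\le3A$ and $|\phi(t/L)|\le CL^{\alpha+1}(1+|t|)^{-\alpha-1}$. These give (A.13) and the first part of (A.14). The function $p_i$ has period $2\pi/P\le1$ and mean square at most 2, so the integral of $|p_i|$ over any unit interval is at most 3. Summing over the intervals $[s+j,s+j+1]$, $j\ge0$, gives the second part of (A.14).

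Finally, $f_i$ is a nonnegative combination, of total mass at most $3\eta A$, of translates of the probability density $(L/2\pi)\hat\phi(L\omega)$. The translations have size at most $(2M-1)P+\omega_0\le2PM-1$. This gives (A.15) and (a). Property (b) is immediate. ∎

If $R_0=R_1$ on $T-T$, the data have the same Gaussian law under $f_0$ and $f_1$. Then (A.12) gives
$$r(T,\{f_0,f_1\})\ge c\eta^2L^2. \tag{A.16}$$
A $k$-fold sum from $T-T$ is a difference of two $k$-fold sums from $T$. For $\mathcal D=T-T$ and $1\le k\le N$, it follows that
$$M\le\binom{N+k-1}k^2\le\Big(\frac{2eN}k\Big)^{2k},\qquad A\le\frac{2eN}k. \tag{A.17}$$
We take $\nu_0\ge4P^2$, large enough that the pair in Lemma A.2(i) lies in $\mathcal B_{\nu_0}$ and both pairs in that lemma lie in $\mathcal L_{\nu_0}$.

**Proof of Theorem 2.** It suffices to prove the lower bound for $\mathcal P_\alpha$. Lemma A.2(i) gives its first term. For the second, apply Lemma A.4 with $\mathcal D=T-T$ and $k=N$, so that $A\le2e$ and $\log(2M)\le CN$. Take $\eta=c_1\varepsilon$ and $L=\varepsilon^{-1/(\alpha+1)}$. For small $c_1$, (A.13) and (A.15) show that $f_0,f_1\in\mathcal P_\alpha\cap\mathcal L_\nu$. By (A.16), the risk is at least $c\varepsilon^{2\alpha/(\alpha+1)}$.

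In the upper bound, constants depend only on $\alpha$. Put $u=\log\nu\ge1$. Every $f\in\mathcal I_\alpha$ satisfies $\|f\|_\infty\le1/(\pi\alpha)$, so the zero estimator suffices if $u\ge N$ or if $N$ is bounded. Otherwise, take
$$L=\Big\lfloor\min\big\{N^{1/(2\alpha+1)},(N/u)^{1/(\alpha+1)}\big\}\Big\rfloor,\qquad n=\Big\lfloor\sqrt{N/(4L)}\Big\rfloor. \tag{A.18}$$
Then $N_0\le N$. For $N$ large, $n\ge cN^{\alpha/(2\alpha+1)}$, so $L\le e^n$, and
$$\frac1n\le C\sqrt{\frac LN}\le CL^{-\alpha},\qquad\frac u{n^2}\le\frac{CLu}N\le CL^{-\alpha}.$$
For $\omega_0\in[0,\nu]$, we have $\log(e+|\omega-\omega_0|)\le C+\log^+|\omega|+u$. The last integral in (2.4) is therefore at most $Cu$. So every term in (2.4) that does not involve $D$ is at most $CL^{-\alpha}$.

For $\mathcal P_\alpha$, take $D=L$. The remaining term is then at most $L^{-\alpha}$, and the span is at most $5L(n^2+n)\le3N$.

For $\mathcal I_\alpha$, take $D=e^{3N/\alpha}$ and $h=e^{-2N}$. The spectral mass outside $[-e^N,e^N]$ is at most $u/N$. Hence, for $t\ge D$,
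$$|R(t)|\le\frac1h\int_t^{t+h}|R|+\int\min\{2,h|\omega|\}f(\omega)d\omega\le\frac{e^{-N}}\alpha+e^{-N}+\frac{2u}N.$$
The remaining term is at most $CLu/N\le CL^{-\alpha}$.

In both cases the mean squared error is at most $CL^{-2\alpha}$, which is the upper bound in (3.1). ∎

**Proof of Theorem 3.** The first terms again come from Lemma A.2(i). Put $y=\varepsilon_*/30$. If $Ny<1$, the second terms are dominated by the first, so assume that $Ny\ge1$. Since
$$\log(2e/y)=\log60+\log(e/\varepsilon)+\log\log(e/\varepsilon)\le7\log(e/\varepsilon),$$
we have $4y\log(2e/y)\le\varepsilon$.

Apply Lemma A.4(a) with $\mathcal D=T-T$ and $k=\lfloor Ny\rfloor$. The function $z\log(2e/z)$ is increasing on $(0,1]$, so (A.17) gives
$$\log M\le2Ny\log(2e/y)\le\tfrac12\log\nu,\qquad A\le4e/y.$$
As $\nu\ge4P^2$, we have $2PM\le\nu$, and so $f_0,f_1\in\mathcal B_\nu$.

Take $\eta=c_1y$ with $c_1$ small. If $L=y^{-1/(\alpha+1)}$, then $f_0,f_1\in\mathcal I_\alpha$ by (A.14), and (A.16) gives (3.2). If $L=1$, then $f_0,f_1\in\mathcal P_\alpha$ by (A.13), and (A.16) gives (3.3). ∎

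**Proof of Corollary 4.** Let $\tau=\pi/\nu\le1$. Dispose of the trivial cases and choose $L,n$ as in the proof of Theorem 2. Choose $D\in[L,L+1]$ so that $4L+D\in\tau\mathbb Z$. Draw the $x_{wbj}$ uniformly from the $n_x$ grid points in $[-2L,2L]$, and the $y_{wbj}$ uniformly from the $n_y$ grid points in $[-L,L]$. Both $n_x\tau$ and $n_y\tau$ lie in $[L,5L]$. Replace the factor $2/\pi$ in (2.3) by $n_x\tau/(2\pi L)$.

Let $H$ and $H'$ again be the means of $h_{wb}$ and $h'_{wb}$. They are real, and all of these functions now have period $2\nu$. The integrals of $H^2$ and $H'^2$ over one period are $2\nu L/n_x$ and $2\nu L/n_y$, both at most $2\pi$. Lemma A.1 holds with the same proof, with (A.3) taken over one period. Since $f$ is supported in one period, the bias and variance calculations are unchanged, except that (A.10) becomes
$$\frac\tau{2\pi}\sum_j\kappa_jR(j\tau)e^{-ij\tau\omega_0}.$$
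Here $\kappa_j=n_x\Pr(x_{111}-y_{111}=j\tau)$ lies in $[0,1]$ and equals 1 for $|j\tau|\le L$. With every $\kappa_j$ replaced by 1, this is the absolutely convergent Fourier series of the continuous function $f$ on $[-\nu,\nu]$. The error is therefore at most $\tau\sum_{|j\tau|>L}|R(j\tau)|\le CL^{-\alpha}$. The other terms are at most $CL^{-\alpha}$, as in Theorem 2. ∎

**Proof of Theorem 5.** For the upper bound we may assume that $\beta\le(\alpha+1)/(2\alpha+1)<1$, because $\mathcal V_\beta$ shrinks as $\beta$ grows. Since $1-\sin(z)/z\ge1/2$ for $|z|\ge2$,
$$\int_{|\omega|\ge2/h}f(\omega)d\omega\le\frac2h\int_0^h[R(0)-R(t)]dt\le2[\log(e/h)]^{-\beta},\quad0<h\le1.$$
The spectral mass of $\{\omega:\log(e+|\omega-\omega_0|)>v\}$ is thus at most $C(1+v)^{-\beta}$. Integrating over $0\le v\le N$ shows that the last integral in (2.4) is at most $CN^{1-\beta}$. The upper bound follows from (A.18) with $u=N^{1-\beta}$ and $D=L$.

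For the lower bound, the pair in Lemma A.2(i) satisfies $R_i(0)-R_i(h)\le Ch^2$. After both densities are multiplied by a small constant, they lie in $\mathcal V_\beta$. This gives the first term.

For the second term, apply Lemma A.4(a) with $\mathcal D=T-T$, $k=N$, $\eta=c_1N^{-\beta}$, and $L=N^{\beta/(\alpha+1)}$. For small $c_1$, (A.13) gives $f_i\in\mathcal P_\alpha$. The spectra are supported in $[-\Omega,\Omega]$ with $\Omega=2PM\le e^{CN}$, so
$$R_i(0)-R_i(h)\le Cc_1N^{-\beta}\min\{1,\Omega^2h^2\}.$$
If $h\ge\Omega^{-2}$, then $\log(e/h)\le CN$. If $h<\Omega^{-2}$, then $\Omega^2h^2\le h\le C[\log(e/h)]^{-\beta}$. Hence $f_i\in\mathcal V_\beta$ for small $c_1$, and (A.16) gives the bound $cN^{-2\alpha\beta/(\alpha+1)}$. ∎

**Proof of Theorem 6.** The terms involving $S$ follow from Lemma A.2(ii). For the others, let $1\le L\le N^2$, and apply Lemma A.4(b) with $\mathcal D=(T-T)\cap[-L,L]$. Both covariances vanish at the remaining lags, so (A.16) applies. We have $|\mathcal D|\le3N\rho L$ and $1\le k\le N$. Therefore
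$$M\le\binom{|\mathcal D|+k-1}k\le\Big(\frac{6eN\rho L}k\Big)^k.$$
Since $\rho\le N$, it follows that
$$A\le C(N\rho L/k)^{1/2},\qquad\log(2M)\le Ck\log N\le C\log\nu.$$

For (4.1), take $L=(N\rho/k)^{1/(2\alpha+1)}$, so that $A\le CL^{\alpha+1}$, and take $\eta=c_1L^{-\alpha-1}$. For small $c_1$, (A.14) and (A.15) give $f_0,f_1\in\mathcal I_\alpha\cap\mathcal L_\nu$. By (A.16), the risk is at least $cL^{-2\alpha}$.

For (4.2), take $L=1$ and $\eta=c_1(k/(N\rho))^{1/2}$. Then (A.13) and (A.15) give $f_0,f_1\in\mathcal P_\alpha\cap\mathcal L_\nu$, and the risk is at least $ck/(N\rho)$. ∎
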